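\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Prob{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\Z{\mathbb Z}
\newcommand\cA{\mathcal A}
\newcommand\pfp{p_{\mathrm{fp}}}
\newcommand\pfn{p_{\mathrm{fn}}}
\newcommand\Tfp{T_{\mathrm{fp}}}
\newcommand\fpr{\mathrm{fpr}}

\title[The steepest transition of COMP]
  {The steepest transition of COMP in one-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
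\subjclass[2020]{60E15, 05B05, 94D10, 92D30}
\keywords{Group testing, COMP, multipools, specificity, graceful failure,
  sharp thresholds, tribes}

\begin{document}

\begin{abstract}
  As the prevalence grows, the COMP decoder of one-stage group testing
  passes from clearing most uninfected items to flagging most of them.
  Schumacher and T\"aufer argued that an abrupt passage is desirable,
  and suggested multipools of high multiplicity as a way to obtain it.

  We determine how abrupt the passage can be.
  Among all designs with pools of size at most~$q$,
  and also among all designs with at most~$m$ pools per item,
  none has a steeper specificity curve than a noiseless multipool.
  This holds exactly, for any two prevalences.
  It follows from an inequality which shows that tribes formulas have the
  sharpest threshold among monotone CNFs of given width or given size.

  For noiseless tests and prevalence $\rho\to0$, we then find the number of
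  tests that a transition costs.
  Raising the false positive rate of COMP from $\varepsilon\to0$ to a fixed
  level, while $-\log(1-\rho)$ grows by a fixed factor $L>1$, takes
  $(C+o(1))\rho\,(\log\frac1\varepsilon)^{L/(L-1)}/\log\log\frac1\varepsilon$
  tests per item on the best design, with an explicit constant~$C$.
  A corresponding lower bound for perfect recovery holds if no item is
  in too many pools, and an example shows that it fails otherwise.
\end{abstract}

\maketitle

\section{Introduction}

In one-stage group testing, every item is distributed over several pools
and all pools are tested at once.
The decoder COMP clears the items that lie in a negative pool and flags the rest.
Schumacher and T\"aufer \cite{ST20} studied its statistics on
\emph{multipools}: designs in which every pool has $q$~items,
every item lies in $m$~pools, and two items share at most one pool.
If items are infected independently with probability~$\rho$
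and tests are noiseless, an uninfected item is flagged with probability
\begin{equation}\label{eq:multipool}
  F_{q,m}(\rho)=\bigl(1-(1-\rho)^{q-1}\bigr)^m .
\end{equation}
We show that this curve is extremal.
No design with pool sizes at most~$q$, and no design with multiplicities at
most~$m$, has a false positive rate that crosses it from below.
The inequality behind this also gives lower bounds on the number of tests
which hold for all designs.

\subsection{Motivation: graceful failure}

A screening design is tuned to an expected prevalence,
which an outbreak will exceed.
A run with a few false positives is then hard to tell from a correct run.
A run in which a large share of the items is flagged is recognised at once
and can serve as an alarm.
Following \cite{Gho20}, this is called \emph{graceful failure}
in \cite[Section~2.2]{ST20}.
The discussion there asks for a clear phase transition from perfect recovery
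to graceful failure, and infers from plots of a variance bound that a multipool
needs large multiplicity for it.

We read this as a requirement on the false positive rate at two prevalences,
and answer two questions.
Can a design other than a multipool have a steeper transition?
How many tests does a transition of prescribed width need?
Overlapping pools are the natural candidates for an improvement,
because they tend to turn positive together.

\subsection{Lower bounds in group testing}

We refer to \cite{AJS19} for background.
COMP has been analysed on designs with near-constant column weight \cite{JAS19},
on doubly regular designs \cite{TTS22},
and on the Kautz--Singleton construction \cite{TS26}.
With $k$ infected items among~$n$, it recovers them with high probability
from $O(k\log n)$ tests.

For arbitrary designs, the standard tool is Harris' inequality \cite{Har60},
as used by M\'ezard and Toninelli \cite{MT11} and Aldridge \cite{Ald19,Ald20}.
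It shows that overlaps between the pools of an item can only increase the
probability that all of them are positive.
This does not settle our questions:
overlaps raise the curve both at the lower prevalence, where this is a loss,
and at the higher one, where it is a gain.
Theorem~\ref{thm:comparison} below weighs the two effects against each other.
It contains the Harris bound as a limiting case.

\subsection{Thresholds of monotone formulas}

The event that an item is falsely flagged is a monotone formula in conjunctive
normal form (CNF), with one clause per pool.
In a multipool the clauses are disjoint and of equal size,
which is the CNF version of the \emph{tribes} function \cite{BL85}.

Classical reliability theory bounds the steepness of monotone events
from below \cite{MS56,BEM66}.
Upper bounds for CNFs are known in the form of bounds on the total influence
at $\rho=1/2$, due to Boppana \cite{Bop97}, Traxler \cite{Tra09}
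and Amano \cite{Ama11}.
The closest work is that of Scheder and Tan \cite{ScT13}.
They found the optimal dependence of the influence per unit width on the density
of the formula, also in the monotone case,
and proved the bound $(1+o(1))\log_2m$ for general CNFs with $m$~clauses.
For \emph{disjoint} clauses of unequal sizes, the comparison with tribes
of the same number of clauses follows from a theorem of Kochar and Xu
\cite{KX09} on parallel systems.
We are not aware of an earlier exact comparison that allows arbitrary overlaps
and any two values of~$\rho$.

Section~\ref{sec:results} fixes the notation and states the results.
Section~\ref{sec:comparison} proves the comparison inequality,
and Section~\ref{sec:steepness} derives the bounds on the steepness.
The lower bounds on the number of tests are in Section~\ref{sec:tests},
and the constructions are in Section~\ref{sec:constructions}.

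\section{Notation and results}\label{sec:results}

\subsection{Notation}

A \emph{design} is a list of non-empty pools
$\Pi_1,\dotsc,\Pi_t\subseteq\{1,\dotsc,n\}$.
The \emph{multiplicity} of an item is the number of pools containing it.
The states $X_1,\dotsc,X_n$ of the items are independent Bernoulli variables
whose mean is the prevalence $\rho\in(0,1)$.
We use the noise model of \cite{ST20}: given the states,
the tests are independent, and a pool with $h$ infected items is negative
with probability $(1-\pfp)\pfn^h$.
Testing is \emph{noiseless} if $\pfp=\pfn=0$.
COMP flags item~$j$, written $Z_j=1$, if no pool containing it is negative.
We put
\begin{equation*}
  \fpr_j(\rho)=\Prob(Z_j=1\mid X_j=0)
  \quad\text{and}\quad
  \fpr(\rho)=\frac1n\sum_{j=1}^n\fpr_j(\rho).
\end{equation*}
Thus $1-\fpr$ is the specificity, and the number $\Tfp$ of false positives
has mean $n(1-\rho)\fpr(\rho)$.

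Throughout, $0<\rho_-<\rho_+<1$ are two prevalences,
logarithms are natural, and
\begin{equation*}
  s_\pm=-\log(1-\rho_\pm),\qquad
  L=\frac{s_+}{s_-},\qquad
  g(\lambda)=-\log(1-e^{-\lambda}).
\end{equation*}
For small prevalences, $L$ is close to $\rho_+/\rho_-$.
A set of $w$~items contains an infected one with probability $e^{-g(ws_\pm)}$.

\begin{definition}
  A design has an \emph{$(\varepsilon,\varphi)$-transition}
  between $\rho_-$ and~$\rho_+$ if
  $\fpr(\rho_-)\le\varepsilon$ and $\fpr(\rho_+)\ge\varphi$.
  We call $L$ the \emph{width} of the transition.
\end{definition}

\subsection{Results}

\begin{theorem}\label{thm:steepest}
  Let $q>1$ and $m>0$ be real numbers and let $\pfp,\pfn\in[0,1]$.
  Consider a design in which
  \begin{enumerate}[(a)]
  \item every pool has at most $q$~items, or
  \item every item has multiplicity at most~$m$.
  \end{enumerate}
  If $\fpr(\rho_-)\le F_{q,m}(\rho_-)$,
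  then $\fpr(\rho_+)\le F_{q,m}(\rho_+)$ for every $\rho_+>\rho_-$.
\end{theorem}

\begin{remark}
  A noiseless multipool gives equality at all prevalences.
  Only one of the two conditions is needed,
  so the other parameter can be chosen freely.
  Choosing $q$ with $F_{q,m}(\rho_-)=\varepsilon$, we see that every
  $(\varepsilon,\varphi)$-transition of a design with multiplicities at
  most~$m$ has width
  \begin{equation}\label{eq:width}
    L\ge\frac{\log(1-\varphi^{1/m})}{\log(1-\varepsilon^{1/m})}.
  \end{equation}
  This confirms, for all designs, the observation of \cite{ST20} that a clear
  transition needs large multiplicity.
  Table~\ref{table:width} shows how slowly the bound improves.
\end{remark}

\begin{table}[ht]
  \begin{tabular}{c|ccccccc}
    $m$ & $2$ & $4$ & $6$ & $8$ & $10$ & $100$ & $1000$\\
    \hline
    $L\ge$ & $11.6$ & $4.8$ & $3.5$ & $3.0$ & $2.7$ & $1.6$ & $1.3$
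  \end{tabular}
  \medskip
  \caption{The bound~\eqref{eq:width}, rounded down, for a rise of the false
    positive rate from $1\%$ to $50\%$.}
  \label{table:width}
\end{table}

All our lower bounds come from the following inequality.
For a finite family~$\cA$ of finite sets of items, let $\Phi_\cA(\rho)$
be the probability that every member of~$\cA$ contains an infected item.

\begin{theorem}\label{thm:comparison}
  For every finite family $\cA$ of non-empty finite sets and every $c>1$,
  \begin{equation}\label{eq:comparison}
    \log\frac{\Phi_\cA(\rho_+)^c}{\Phi_\cA(\rho_-)}
    \le\sum_{A\in\cA}\gamma_c(|A|),
  \end{equation}
  where $\gamma_c(w)=\max\{0,\;g(ws_-)-c\,g(ws_+)\}$.
\end{theorem}

Equality holds if the sets are disjoint and all terms on the right are positive.
Letting $\rho_+\to1$ gives the Harris bound
$\Phi_\cA(\rho_-)\ge\prod_A(1-(1-\rho_-)^{|A|})$.

The function $\Phi_\cA$ is the acceptance probability of the monotone CNF with
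clauses~$\cA$.
By the Margulis--Russo formula, its derivative is the total influence,
that is, the expected number of pivotal variables.

\begin{corollary}\label{cor:influence}
  Let $\rho\in(0,1)$, and let $w,m>0$ be real numbers with
  $\Phi_\cA(\rho)=(1-(1-\rho)^w)^m$.
  If all members of $\cA$ have size at most~$w$, or if $|\cA|\le m$, then
  \begin{equation*}
    \Phi_\cA'(\rho)\le mw(1-\rho)^{w-1}\bigl(1-(1-\rho)^w\bigr)^{m-1}.
  \end{equation*}
  Equality holds for $m$ disjoint sets of size~$w$.
\end{corollary}

\begin{remark}
  Let $\rho=1/2$ and $\mu=\Phi_\cA(1/2)$.
  For large width~$w$, the bound is $(2+o(1))\,w\mu\log(1/\mu)$.
  This case is the monotone bound of \cite{ScT13}.
  For $m$~clauses, maximising over~$\mu$ gives $(2/e+o(1))\log_2m$.
\end{remark}

We now drop all restrictions on pool sizes and multiplicities
and count only the tests.
For $L>1$ and $\varphi\in(0,1)$ put
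\begin{equation}\label{eq:constants}
  \kappa=\frac1{L-1},\qquad
  u=\min\Bigl\{\kappa,\log\frac1\varphi\Bigr\},\qquad
  C(L,\varphi)=\frac{\varphi e^u}{\kappa u^{\kappa}}.
\end{equation}

\begin{theorem}\label{thm:price}
  Let testing be noiseless and fix $L>1$ and $\varphi\in(0,1)$.
  Let $\rho_-\to0$ and $\varepsilon\to0$, at any relative speed,
  and write $U=\log(1/\varepsilon)$.
  Every design with an $(\varepsilon,\varphi)$-transition of width~$L$
  starting at~$\rho_-$ satisfies
  \begin{equation}\label{eq:price}
    \frac tn\ge\bigl(C(L,\varphi)-o(1)\bigr)\,\rho_-\,\frac{U^{L/(L-1)}}{\log U}.
  \end{equation}
  For every $n\ge\rho_-^{-2}U^{2+\kappa}$, this is attained up to a factor
  $1+o(1)$ by a design consisting of at most two multipools
  and $o(n)$ individual tests.
\end{theorem}

The condition $\fpr(\rho_-)\le\varepsilon$ alone costs $O(\rho_-U)$ tests per item.
Asking in addition that COMP fail visibly at twice the prevalence
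raises the cost to order $\rho_-U^2/\log U$.
Within the smaller budget, the width must grow.

\begin{theorem}\label{thm:budget}
  For $K>0$ and $\varphi\in(0,1)$ there are $c_0,\varepsilon_0>0$
  with the following property.
  Let testing be noiseless, $\rho_-\le1/2$ and $\varepsilon\le\varepsilon_0$.
  If $t\le Kn\rho_-\log(1/\varepsilon)$, then every
  $(\varepsilon,\varphi)$-transition starting at~$\rho_-$ has width
  $L\ge c_0\log\log(1/\varepsilon)$.
\end{theorem}

If $K$ is larger than an absolute constant, multipools attain this order,
see Remark~\ref{rem:standard}.
Next we replace the bound on $\fpr(\rho_-)$ by perfect recovery.

\begin{corollary}\label{cor:perfect}
  Let testing be noiseless and fix $L>1$ and $\varphi,\alpha\in(0,1)$.
  Let $n\to\infty$ and $\rho_-\to0$, and put $k=n\rho_-$ and
  \begin{equation*}
    t^*=C(L,\varphi)\,k\,\frac{(\log n)^{L/(L-1)}}{\log\log n}.
  \end{equation*}
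  \begin{enumerate}[(a)]
  \item Suppose that all multiplicities are at most $kn^{-\alpha}$,
    that $\Prob(\Tfp=0)\ge1/2$ at prevalence~$\rho_-$,
    and that $\fpr(\rho_+)\ge\varphi$.
    Then $t\ge(\alpha^{L/(L-1)}-o(1))\,t^*$.
  \item If $k\ge n^{(1+\alpha)/2}$, there is a design with $(1+o(1))\,t^*$ pools
    and multiplicities $O((\log n)^{L/(L-1)})$ such that
    $\Prob(\Tfp=0)\to1$ at prevalence~$\rho_-$ and $\fpr(\rho_+)\ge\varphi$.
  \end{enumerate}
\end{corollary}

In particular, if $k=n^{1-o(1)}$, then $t^*$ is asymptotically the least number
of tests among designs with multiplicities $n^{o(1)}$.
Some restriction on the multiplicities is necessary in~(a),
because heavily shared items can confine the false positives to rare batches.

\begin{proposition}\label{prop:sentinel}
  Let testing be noiseless.
  For $L>1$ and $\delta\in(0,1)$ there is a constant~$K$ such that,
  if $\rho_-\le1/2$ and $n\ge K/\rho_-$, every design with $t$~pools can be
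  replaced by one with at most $Kt$~pools and the following properties.
  \begin{enumerate}[(a)]
  \item At prevalence~$\rho_-$, with probability at least $1-\delta$,
    COMP clears every item that it clears on the original design.
  \item At prevalence~$\rho_+$, with probability at least $1-\delta$,
    COMP flags all but at most $K/\rho_-$ items.
  \end{enumerate}
\end{proposition}

Let $k\to\infty$ and $\delta<\min\{1/2,1-\varphi\}$, and apply this to a design
with $O(k\log n)$ pools that recovers perfectly with high probability.
The new design still has $O(k\log n)$ pools, and it satisfies all hypotheses of
Corollary~\ref{cor:perfect}(a) except the one on the multiplicities.

\begin{remark}
  Our lower bounds concern COMP and do not extend to all decoders.
  The threshold decoder NCOMP, also studied in \cite{ST20},
  achieves any fixed width with $O(\rho_-U)$ tests per item,
  see Remark~\ref{rem:standard}.
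\end{remark}

\section{Comparing two prevalences}\label{sec:comparison}

In this section we prove Theorem~\ref{thm:comparison}.
The idea is to give each item an exponential clock and to run the clocks of
a smallest set until one of them rings.
The clocks for~$\rho_-$ run more slowly than those for~$\rho_+$.
Their speed is chosen so that, for a single set conditioned to contain an
infected item, the time of the first ring has the same law in both models.
Overlapping sets are then left partly explored,
so we prove a stronger statement that covers partly explored families.
Exposing variables in random order is also the basis of \cite{PPZ97,ScT13}.
The proof below uses only the differential inequality to which this picture leads.

Fix $c>1$ and put $\Delta=s_+-s_-$.
For $w\ge1$ and $\tau\in[0,s_+]$ define the \emph{lag} and the \emph{speed} by
\begin{equation*}
  \ell_w(\tau)=\frac1w\log\bigl(\alpha_w+(1-\alpha_w)e^{w\tau}\bigr),
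  \qquad
  r_w(\tau)=1-\ell_w'(\tau)=\alpha_we^{-w\ell_w(\tau)},
\end{equation*}
where $\alpha_w=(1-e^{-ws_-})/(1-e^{-ws_+})\in(0,1)$.
The lag increases strictly from $\ell_w(0)=0$ to $\ell_w(s_+)=\Delta$.
The speed is decreasing and takes values in $(0,1)$.
Hence
\begin{equation}\label{eq:remaining}
  s_--\tau+\ell_w(\tau)=\int_\tau^{s_+}r_w\ge r_w(s_+)\,(s_+-\tau).
\end{equation}

\begin{lemma}\label{lem:lag}
  If $w<w'$, then $\ell_{w'}\le\ell_w$.
\end{lemma}
\begin{proof}
  The inverse $\ell_w^{-1}\colon[0,\Delta]\to[0,s_+]$ has derivative
  $(1-\alpha_we^{-wl})^{-1}$ at~$l$.
  The difference $\ell_{w'}^{-1}-\ell_w^{-1}$ vanishes at $0$ and at~$\Delta$.
  Its derivative has the sign of $\log(\alpha_{w'}/\alpha_w)-(w'-w)l$,
  which decreases in~$l$.
  So the difference first increases and then decreases, and is non-negative.
\end{proof}

For real $z$ and $D$ and for $r\in(0,1]$, let
\begin{align}
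  \psi(z)&=\min_{R\ge1}\bigl\{Rz+(c-1)(R\log R-R+1)\bigr\}\notag\\
  &=\begin{cases}
    z&\text{if }z\ge0,\\
    (c-1)\bigl(1-e^{-z/(c-1)}\bigr)&\text{if }z\le0,
  \end{cases}\label{eq:psi}\\
  H(r,D)&=1-r+\psi(D+\log r).\notag
\end{align}

\begin{lemma}\label{lem:H}
  The function $H$ has the following properties.
  \begin{enumerate}[(i)]
  \item $H(r,D)\le D$, with strict inequality if $r<1$.
  \item $\partial_DH\ge1$ and $\partial_rH\ge0$.
  \item If $R\ge1$ and $b\ge0$, then
    $r(R^ce^{D+b}-1)-c(R-1)-b\ge H(r,D)$.
  \item On $[0,s_+)$, the function
    $G_w(\tau)=(c-1)\log(1-e^{-w(s_+-\tau)})-\log r_w(\tau)$ satisfies
    \begin{equation*}
      G_w'=wH(r_w,G_w)
      \quad\text{and}\quad
      G_w(0)=g(ws_-)-c\,g(ws_+).
    \end{equation*}
    It has at most one zero, and it tends to $-\infty$ as $\tau\to s_+$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The function $\psi$ is continuously differentiable with $\psi'\ge1$
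  and $\psi(z)\le z$.
  Since $1-r+\log r<0$ for $r<1$, this gives (i) and~(ii).

  For (iii), put $z=D+\log r$.
  From $e^y\ge1+y$ we get
  \begin{equation*}
    rR^ce^{D+b}=Re^{z+b+(c-1)\log R}\ge R\bigl(1+z+b+(c-1)\log R\bigr).
  \end{equation*}
  So the left-hand side in (iii) is at least
  \begin{equation*}
    1-r+Rz+(c-1)(R\log R-R+1)+(R-1)b\ge H(r,D).
  \end{equation*}

  For (iv), put $\xi=1-e^{-w(s_+-\tau)}$.
  Then $G_w+\log r_w=(c-1)\log\xi<0$, and hence
  $H(r_w,G_w)=1-r_w+(c-1)(1-1/\xi)$.
  The differential equation follows from $\xi'=-w(1-\xi)$
  and $(\log r_w)'=-w(1-r_w)$.
  The value at~$0$ and the limit at~$s_+$ are read off from the definition.
  By~(i), the derivative of $G_w$ is negative at every zero,
  so there is at most one.
\end{proof}

We now describe partly explored families.
A \emph{state} for~$\cA$ assigns to every item $x\in\bigcup\cA$
real numbers $a_x\in[0,s_+)$ and~$l_x$ such that
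\begin{equation}\label{eq:state}
  l_x\ge\ell_{|A|}(a_x)\quad\text{whenever }x\in A\in\cA.
\end{equation}
The \emph{remaining intensities} are
\begin{equation*}
  p_x^+=s_+-a_x\quad\text{and}\quad p_x^-=s_--a_x+l_x.
\end{equation*}
They are positive by~\eqref{eq:remaining}.
Let $P_\pm(\cA)$ be the probability that every member of~$\cA$ contains an
infected item, if the items are infected independently with probabilities
$1-e^{-p_x^\pm}$.
A state for~$\cA$ restricts to a state for each subfamily.

\begin{proposition}\label{prop:induction}
  Let $\cA$ be a finite family of distinct non-empty finite sets.
  In every state for~$\cA$,
  \begin{equation}\label{eq:induction}
    c\log P_+(\cA)-\log P_-(\cA)
    \le\sum_{B\in\cA}\gamma_c(|B|)\exp\Bigl(\sum_{x\in B}a_x\Bigr).
  \end{equation}
\end{proposition}

\begin{proof}
  We use induction on~$|\cA|$.
  For the empty family, both sides vanish.
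  Otherwise, let $A\in\cA$ have minimal size~$w$,
  and write $r=r_w$ and $G=G_w$.

  \smallskip\emph{Step 1: a path of states.}
  For $\tau\in[0,s_+)$ and $x\in A$ put
  \begin{equation*}
    a_x(\tau)=\max\{a_x,\tau\}
    \quad\text{and}\quad
    l_x(\tau)=\max\{l_x,\ell_w(\tau)\},
  \end{equation*}
  and leave the other items unchanged.
  By Lemma~\ref{lem:lag} and the minimality of~$w$,
  condition~\eqref{eq:state} holds for all~$\tau$.
  At $\tau=0$ we have the given state.

  Call $x\in A$ \emph{moving} at time~$\tau$ if $a_x<\tau$,
  and let $\nu(\tau)\le w$ be the number of moving items.
  As long as $\tau\le a_x$, we have $\ell_w(\tau)\le\ell_w(a_x)\le l_x$,
  so neither intensity of~$x$ changes.
  For a moving item,
  \begin{equation*}
    (p_x^+)'=-1
    \quad\text{and}\quad
    (p_x^-)'=-\sigma_x
    \quad\text{with }\sigma_x\in\{r(\tau),1\}.
  \end{equation*}
  Here and below, derivatives in~$\tau$ are taken outside a finite set of times.
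  All functions that we differentiate are continuous and piecewise smooth.

  \smallskip\emph{Step 2: a differential inequality.}
  Let $J(\tau)$ be the left-hand side of~\eqref{eq:induction} along the path.
  Let $\Psi(\tau)$ be the right-hand side without the term $B=A$,
  and let $b_x(\tau)\ge0$ be the sum of those terms of~$\Psi$ with $x\in B$.
  Then $\Psi'=\sum_{x\text{ moving}}b_x$.
  With $D=J-\Psi$, our task is to show that
  \begin{equation}\label{eq:goal}
    D(0)\le\gamma_c(w)\exp\Bigl(\sum_{x\in A}a_x\Bigr).
  \end{equation}

  For $x\in A$ put $\cA_x=\{B\in\cA:x\notin B\}$ and
  $R_x^\pm=P_\pm(\cA_x)/P_\pm(\cA)\ge1$.
  Conditioning on whether $x$ is infected gives
  \begin{equation*}
    \frac{\partial P_\pm(\cA)}{\partial p_x^\pm}=P_\pm(\cA_x)-P_\pm(\cA).
  \end{equation*}
  Therefore
  \begin{equation}\label{eq:derivative}
    D'=\sum_{x\text{ moving}}\bigl(\sigma_x(R_x^--1)-c(R_x^+-1)-b_x\bigr).
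  \end{equation}
  Since $A\notin\cA_x$, the induction hypothesis applies to~$\cA_x$
  in the state at time~$\tau$.
  It says that $J+c\log R_x^+-\log R_x^-\le\Psi-b_x$, that is,
  \begin{equation*}
    R_x^-\ge(R_x^+)^ce^{D+b_x}.
  \end{equation*}
  By Lemma~\ref{lem:H}(iii) and~(ii), each term in~\eqref{eq:derivative}
  is at least $H(\sigma_x,D)\ge H(r,D)$.
  Hence
  \begin{equation}\label{eq:sub}
    D'\ge\nu H(r,D).
  \end{equation}

  \smallskip\emph{Step 3: the end of the path.}
  We claim that $D(\tau)\to-\infty$ as $\tau\to s_+$.
  A union bound over~$A$ gives $P_+(\cA)\le w(s_+-\tau)$.
  By the minimality of~$w$, every other member of~$\cA$ has an item outside~$A$.
  So $P_-(\cA)$ is at least the probability that one fixed item of~$A$
  and all items of $\bigcup\cA\setminus A$ are infected.
  By~\eqref{eq:remaining}, this is at least a positive constant times $s_+-\tau$.
  Thus $D\le J\le(c-1)\log(s_+-\tau)+O(1)$, which proves the claim.

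  \smallskip\emph{Step 4: a barrier.}
  Put
  \begin{equation*}
    \theta(\tau)=\exp\Bigl(\sum_{x\in A}\max\{a_x-\tau,0\}\Bigr)
    \quad\text{and}\quad
    \bar D=\max\{G,\theta G\}.
  \end{equation*}
  Then $\theta\ge1$ and $\theta'=-(w-\nu)\theta$.
  We claim that
  \begin{equation}\label{eq:super}
    \bar D'\le\nu H(r,\bar D).
  \end{equation}
  Where $G<0$, we have $\bar D=G$ and $H(r,G)<0$,
  so $\bar D'=wH(r,G)\le\nu H(r,G)$.
  Where $G>0$, we have $\bar D=\theta G$.
  Using $H(r,G)\le G$ twice and then $\partial_DH\ge1$, we obtain
  \begin{align*}
    \bar D'
    &=\theta\bigl(wH(r,G)-(w-\nu)G\bigr)
    \le\nu\theta H(r,G)\\
    &\le\nu\bigl(H(r,G)+(\theta-1)G\bigr)
    \le\nu H(r,\theta G).
  \end{align*}

  \smallskip\emph{Step 5: comparison.}
  By Lemma~\ref{lem:H}(iv), $\bar D(0)$ is at most the right-hand side
  of~\eqref{eq:goal}.
  Suppose for a contradiction that $D(0)>\bar D(0)$.
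  By \eqref{eq:sub} and~\eqref{eq:super}, the difference $D-\bar D$
  is non-decreasing as long as it is positive.
  So $D>\bar D$ on all of $[0,s_+)$.

  For $\tau$ close to~$s_+$, we have $\nu=w$ and $\bar D=G$,
  and both $D$ and $G$ are negative.
  Put $\beta=1/(c-1)$, $v=e^{\beta D}$ and $\bar v=e^{\beta G}$.
  By the second case of~\eqref{eq:psi}, inequality~\eqref{eq:sub} becomes
  \begin{equation*}
    v'\ge w\bigl((1+\beta(1-r))\,v-r^{-\beta}\bigr),
  \end{equation*}
  and $\bar v$ satisfies the same relation with equality.
  Subtracting, we see that $v-\bar v$ is positive and non-decreasing near~$s_+$.
  But $v-\bar v\le v\to0$ by Step~3.
  This contradiction proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
  Deleting repeated sets leaves $\Phi_\cA$ unchanged and does not increase the
  right-hand side of~\eqref{eq:comparison}.
  Now apply Proposition~\ref{prop:induction} with all $a_x$ and $l_x$ equal to zero.
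\end{proof}

\section{The steepness of the specificity curve}\label{sec:steepness}

Theorem~\ref{thm:steepest} and Corollary~\ref{cor:influence} follow from
Theorem~\ref{thm:comparison} by a suitable choice of~$c$.
For real $w>0$ let $h_c(w)=g(ws_-)-c\,g(ws_+)$,
so that $\gamma_c=\max\{0,h_c\}$.

\begin{lemma}\label{lem:choice}
  Let $w_0>0$.
  \begin{enumerate}[(i)]
  \item For $c=g(w_0s_-)/g(w_0s_+)>1$, we have $\gamma_c(w)=0=h_c(w_0)$
    for all $w\le w_0$.
    In particular, $g(\lambda)/g(L\lambda)$ is non-decreasing in $\lambda>0$.
  \item There is $c>1$ such that $\gamma_c(w)\le h_c(w_0)$ for all $w>0$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Since $g'(\lambda)=-1/(e^\lambda-1)$, the derivative $h_c'(w)$ has the sign
  of $c-\chi(w)$, where
  \begin{equation*}
    \chi(w)=\frac{y^L-1}{L(y-1)}\quad\text{with }y=e^{ws_-}.
  \end{equation*}
  By strict convexity of $y^L$, the function $\chi$ increases strictly
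  from $1$ to~$\infty$.
  So $h_c$ increases up to the point where $\chi=c$,
  and then decreases strictly to its limit~$0$.
  It is therefore positive from that point on,
  and any zero lies in the increasing part.
  This gives~(i).
  For (ii), take $c=\chi(w_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steepest}]
  Let $w_0=q-1$.
  Choose $c$ by Lemma~\ref{lem:choice}(i) in case~(a)
  and by Lemma~\ref{lem:choice}(ii) in case~(b).
  Let $\cA$ be a family whose sets have size at most~$w_0$ in case~(a),
  or which has at most $m$~sets in case~(b).
  In both cases the right-hand side of~\eqref{eq:comparison} is at most
  $mh_c(w_0)$.
  Since $F_{q,m}(\rho_\pm)=e^{-mg(w_0s_\pm)}$, this means
  \begin{equation}\label{eq:crossing}
    \left(\frac{\Phi_\cA(\rho_+)}{F_{q,m}(\rho_+)}\right)^{c}
    \le\frac{\Phi_\cA(\rho_-)}{F_{q,m}(\rho_-)}.
  \end{equation}
  This also holds if $\emptyset\in\cA$, for then $\Phi_\cA=0$.

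  We realise the noise by independent choices that do not depend on~$\rho$.
  Each pool is \emph{spoiled} with probability~$\pfp$, and each item
  of~$\Pi_i$ is removed from that pool with probability~$\pfn$,
  leaving a set~$\Pi_i'$.
  Pool~$i$ is positive if it is spoiled or if $\Pi_i'$ contains an infected item.
  Choose an item~$j$ uniformly at random, and let $\cA$ consist of the sets
  $\Pi_i'\setminus\{j\}$ for the unspoiled pools with $j\in\Pi_i$.
  Then $\fpr(\rho)=\E[\Phi_\cA(\rho)]$,
  and every realisation of~$\cA$ satisfies~\eqref{eq:crossing}.
  By Jensen's inequality, \eqref{eq:crossing} holds with $\fpr$ in place
  of~$\Phi_\cA$.
  Its right-hand side is then at most~$1$ by assumption.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:influence}]
  Apply \eqref{eq:crossing} with $q=w+1$ and $\rho_-=\rho$.
  It shows that $\Phi_\cA\le F_{w+1,m}$ on $[\rho,1)$.
  The two functions agree at~$\rho$, so $\Phi_\cA'(\rho)\le F_{w+1,m}'(\rho)$.
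\end{proof}

\section{Bounding the number of tests}\label{sec:tests}

From now on, testing is noiseless, and we write $s=s_-$ and assume $s\le1$.
We share the cost of each test equally among its items.
Item~$j$ then pays
\begin{equation*}
  t_j=\sum_{i\colon j\in\Pi_i}\frac1{|\Pi_i|},
  \qquad\text{and}\qquad
  \sum_{j=1}^nt_j=t.
\end{equation*}
For $c>1$ put
\begin{equation*}
  M(c)=\sup_{\lambda>0}\,(\lambda+1)\max\{0,\;g(\lambda)-c\,g(L\lambda)\}.
\end{equation*}
Taking $\lambda=ws$, we see that $(w+1)\gamma_c(w)\le M(c)/s$ for all~$w$.
If $\fpr_j(\rho_+)>0$, then the sets $\Pi_i\setminus\{j\}$ with $j\in\Pi_i$
are non-empty, and Theorem~\ref{thm:comparison} yields
\begin{equation}\label{eq:item}
  \log\frac1{\fpr_j(\rho_-)}-c\log\frac1{\fpr_j(\rho_+)}\le\frac{t_jM(c)}s.
\end{equation}
We may use a different value of~$c$ for each item.

\begin{lemma}\label{lem:M}
  For fixed $L>1$ and $c\to\infty$,
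  \begin{equation*}
    M(c)\le(1+o(1))\Bigl(\frac\kappa{1+\kappa}\Bigr)^{1+\kappa}c^{-\kappa}\log c.
  \end{equation*}
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:choice}(i), the infimum of those~$\lambda$ with
  $g(\lambda)>c\,g(L\lambda)$ tends to infinity with~$c$.
  For these~$\lambda$ we thus have $g(\lambda)\le(1+o(1))e^{-\lambda}$ uniformly,
  while $g(L\lambda)\ge e^{-L\lambda}$ always.
  Substituting $z=ce^{-\lambda/\kappa}$,
  we bound the expression in the supremum by
  \begin{equation*}
    \bigl(1+\kappa\log c+\kappa\log(1/z)\bigr)\,c^{-\kappa}z^\kappa\bigl(1+o(1)-z\bigr),
  \end{equation*}
  where $0<z<1+o(1)$.
  The function $z^\kappa\log(1/z)$ is bounded on this range,
  and the maximum of $z^\kappa(1-z)$ is $\kappa^\kappa(1+\kappa)^{-1-\kappa}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:price}]
  Fix a small $\eta>0$.
  Call item~$j$ \emph{good} if $\fpr_j(\rho_-)\le\varepsilon U$
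  and $\fpr_j(\rho_+)\ge\eta$.
  For a good item put $v_j=\max\{\eta,-\log\fpr_j(\rho_+)\}$.
  These numbers lie in the fixed interval $[\eta,\log(1/\eta)]$.
  Let $U'=U-\log U$ and apply~\eqref{eq:item} with
  \begin{equation*}
    c=\frac{\kappa U'}{(1+\kappa)v_j}.
  \end{equation*}
  The left-hand side of~\eqref{eq:item} is at least $U'-cv_j=U'/(1+\kappa)$.
  By Lemma~\ref{lem:M}, uniformly over the good items,
  \begin{equation}\label{eq:good}
    t_j\ge(1-o(1))\,\frac{sU^{1+\kappa}}{\kappa\log U}\,v_j^{-\kappa}.
  \end{equation}

  Put $y_j=e^{-v_j}$ for good items and $y_j=0$ for the others.
  By Markov's inequality, at most $n/U$ items have
  $\fpr_j(\rho_-)>\varepsilon U$.
  So the average of the~$y_j$ is at least $e^{-\eta}(\varphi-\eta-1/U)$.
  With $u$ from~\eqref{eq:constants}, the inequality $\log(v/u)\le v/u-1$ gives
  \begin{equation*}
    v_j^{-\kappa}\ge u^{-\kappa}(e^uy_j)^{\kappa/u}
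  \end{equation*}
  for good items.
  Since $\kappa/u\ge1$, Jensen's inequality and~\eqref{eq:good} imply
  \begin{equation*}
    \frac tn\ge(1-o(1))\,\frac{sU^{1+\kappa}}{\kappa u^\kappa\log U}
      \bigl(e^{u-\eta}(\varphi-\eta)\bigr)^{\kappa/u}.
  \end{equation*}
  Let $\eta\to0$.
  We have $(e^u\varphi)^{\kappa/u}=e^u\varphi$,
  because $u=\kappa$ or $e^u\varphi=1$.
  As $s\ge\rho_-$ and $1+\kappa=L/(L-1)$, this proves~\eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
  Let $U=\log(1/\varepsilon)$ be large in terms of~$\varphi$.
  At least $\varphi n/2$ items have $\fpr_j(\rho_+)\ge\varphi/2$.
  At most $n/U$ items have $\fpr_j(\rho_-)>\varepsilon U$,
  and at most $\varphi n/4$ have $t_j>4KsU/\varphi$.
  So some item belongs to the first group and to neither of the other two.
  For this item and $c=\sqrt U$, the left-hand side of~\eqref{eq:item}
  is at least $U/2$.
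  Hence $M(\sqrt U)\ge\varphi/(8K)$.

  Choose $\lambda_0\ge1$, depending only on $K$ and~$\varphi$, such that
  $(\lambda+1)g(\lambda)\le\varphi/(16K)$ for $\lambda\ge\lambda_0$.
  Then $g(\lambda)>\sqrt U\,g(L\lambda)$ for some $\lambda<\lambda_0$.
  By Lemma~\ref{lem:choice}(i) and $g(\lambda_0)<1$,
  \begin{equation*}
    \sqrt U<\frac{g(\lambda_0)}{g(L\lambda_0)}\le e^{L\lambda_0}.
  \end{equation*}
  The claim follows with $c_0=1/(2\lambda_0)$.
\end{proof}

To pass to perfect recovery, we use that items with disjoint neighbourhoods
are flagged independently, an idea familiar from \cite{CGHL20}.
A convenient tool is Finner's inequality \cite{Fin92}:
if each of the events $E_1,\dotsc,E_n$ is determined by some of the independent
variables $X_1,\dotsc,X_n$, and each variable is used by at most $d$~events, then
\begin{equation*}
  \Prob\Bigl(\bigcap_jE_j\Bigr)\le\prod_j\Prob(E_j)^{1/d}.
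\end{equation*}

\begin{proof}[Proof of Corollary~\ref{cor:perfect}(a)]
  The design has at least one pool, so $kn^{-\alpha}\ge1$.
  It has at most $n^2$~pools.
  Delete those with more than $3\rho_-^{-1}\log n$ items.
  At prevalence~$\rho_-$, all deleted pools are positive with probability
  at least $1-1/n$.
  So the new design has $\Prob(\Tfp=0)\ge1/e$ for large~$n$.
  It still satisfies $\fpr(\rho_+)\ge\varphi$.

  In the new design, let $E_j$ be the event that $j$ is not a false positive.
  It is determined by~$X_j$ and the items sharing a pool with~$j$.
  Each variable is therefore used by at most
  $d=kn^{-\alpha}\cdot3\rho_-^{-1}\log n=3n^{1-\alpha}\log n$ events.
  Finner's inequality gives
  \begin{equation*}
    e^{-1}\le\Prob(\Tfp=0)\le\exp\bigl(-n(1-\rho_-)\fpr(\rho_-)/d\bigr).
  \end{equation*}
  Thus $\fpr(\rho_-)\le\varepsilon:=4n^{-\alpha}\log n$ for large~$n$.
  Now apply~\eqref{eq:price} with $U=(\alpha+o(1))\log n$.
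\end{proof}

\section{Construction of designs with a prescribed transition}
\label{sec:constructions}

We need multipools for arbitrary integers $q\ge2$ and $m\ge1$.
The following variant of the line constructions in \cite{Thi06,ST20} suffices.
Let $N\ge qm$ and take $\{0,\dotsc,q-1\}\times\Z/N\Z$ as the set of items.
The pools are
\begin{equation*}
  \Pi_{a,b}=\{(x,ax+b):0\le x<q\},\qquad 0\le a<m,\quad b\in\Z/N\Z.
\end{equation*}
Every pool has $q$~items, and every item lies in one pool for each~$a$.
Two pools share at most one item, since $0<|(a-a')(x-x')|<N$
if $a\ne a'$ and $x\ne x'$.
So a multipool exists whenever the number of items is a multiple of~$q$
and at least $q^2m$.
It uses $m/q$ tests per item.

\begin{remark}\label{rem:standard}
  For $U=\log(1/\varepsilon)\ge1$, we call the multipool with
  \begin{equation*}
    q_0=\lceil1/s\rceil+1
    \quad\text{and}\quad
    m_0=\bigl\lceil U/g((q_0-1)s)\bigr\rceil=O(U)
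  \end{equation*}
  the \emph{standard multipool}.
  It uses $O(\rho_-U)$ tests per item.
  By~\eqref{eq:multipool}, it has $\fpr(\rho_-)\le\varepsilon$
  and $\fpr(\rho_+)\ge1-m_0e^{-L}$.
  So it has an $(\varepsilon,\varphi)$-transition of width
  $\log U+O_\varphi(1)$, which matches the order in Theorem~\ref{thm:budget}.

  In any multipool with pool size~$q_0$, the $m$ pools of an uninfected item
  are positive independently.
  For fixed~$L$, their probabilities of being positive at $\rho_-$ and~$\rho_+$
  differ by at least a constant $d_L>0$.
  Let NCOMP flag an item if its share of positive pools is at least the
  midpoint of these two probabilities.
  By Hoeffding's inequality, the false positive rate is then at most
  $e^{-md_L^2/2}$ at~$\rho_-$ and at least $1-e^{-md_L^2/2}$ at~$\rho_+$.
  So for NCOMP, multiplicity $O_{L,\varphi}(U)$ suffices.
\end{remark}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:price}]
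  Fix $\eta>0$ and put
  \begin{equation*}
    \lambda=\kappa\log\frac{(1+\eta)U}u,\qquad
    q=\lceil\lambda/s\rceil+1,\qquad
    m=\bigl\lceil U/g((q-1)s)\bigr\rceil.
  \end{equation*}
  Then $F_{q,m}(\rho_-)\le\varepsilon$.
  As $s\to0$ and $\lambda\to\infty$, we have $(q-1)s=\lambda+o(1)$
  and $m=(1+o(1))Ue^\lambda$.
  Hence
  \begin{equation*}
    -\log F_{q,m}(\rho_+)=(1+o(1))\,Ue^{-\lambda/\kappa}\to\frac u{1+\eta}
  \end{equation*}
  and
  \begin{equation*}
    \frac mq=(1+o(1))\,\frac{(1+\eta)^\kappa}{\kappa u^\kappa}\,
      \rho_-\,\frac{U^{1+\kappa}}{\log U}.
  \end{equation*}

  Round $\varphi e^un\le n$ down to a multiple of~$q$,
  and put that many items into a multipool with these parameters.
  If $\varphi e^u<1$, put all but fewer than~$q_0$ of the remaining items
  into a standard multipool.
  Both multipools exist, since $q^2m$ and $q_0^2m_0$ are
  $o(\rho_-^{-2}U^{2+\kappa})$.
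  Test the $O(q)$ leftover items individually.

  The design has $\fpr(\rho_-)\le\varepsilon$, and eventually
  \begin{equation*}
    \fpr(\rho_+)\ge\varphi e^ue^{-u/(1+\eta)}-o(1)\ge\varphi.
  \end{equation*}
  The standard multipool and the individual tests need $O(n\rho_-U)$ pools,
  which is of lower order.
  So $t/n$ is at most $(1+\eta)^\kappa+o(1)$ times the right-hand side
  of~\eqref{eq:price}.
  Finally, let $\eta$ tend to zero sufficiently slowly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perfect}(b)]
  Use the preceding design with $\varepsilon=1/(n\log n)$.
  The condition $n\ge\rho_-^{-2}U^{2+\kappa}$ holds for large~$n$,
  because $\rho_-^{-2}\le n^{1-\alpha}$.
  The multiplicities are $O(U^{1+\kappa})$, and at prevalence~$\rho_-$
  we have $\Prob(\Tfp>0)\le n\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sentinel}]
  Since $L>1$, we can choose $\lambda>0$ so large that
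  $N=\lceil e^{\lambda+1}\log(1/\delta)\rceil$ satisfies
  $Ne^{-L\lambda}\le\delta$.
  Put $K=(N+1)(\lambda+1)$ and $w=\lceil\lambda/s\rceil$,
  so that $\lambda\le ws\le\lambda+1$ and $Nw\le K/\rho_-\le n$.
  Choose disjoint sets $S_1,\dotsc,S_N$ of $w$~items each,
  and let $S$ be their union.
  Replace every pool~$\Pi$ by the pools
  \begin{equation*}
    \Pi\cap S
    \quad\text{and}\quad
    (\Pi\setminus S)\cup S_i\quad(1\le i\le N),
  \end{equation*}
  omitting empty ones.
  This gives at most $(N+1)t\le Kt$ pools.

  At prevalence~$\rho_-$, some $S_i$ has no infected item with probability
  at least $1-(1-e^{-\lambda-1})^N\ge1-\delta$.
  In that case every negative pool~$\Pi$ of the original design is covered by
  $\Pi\cap S$ and $(\Pi\setminus S)\cup S_i$,
  and neither contains an infected item.
  This proves~(a).

  At prevalence~$\rho_+$, every $S_i$ contains an infected item with
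  probability at least $1-Ne^{-L\lambda}\ge1-\delta$.
  In that case every pool that contains an item outside~$S$ is positive,
  so all items outside~$S$ are flagged.
  This proves~(b).
\end{proof}

\end{document}
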